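\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{aspt}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\Vp}{V_{\mathrm{pub}}}
\newcommand{\Vs}{V_{\mathrm{sec}}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}
\newcommand{\seed}[1]{\langle #1\rangle}

\title{Whose Data Gets Sold? Guaranteed Participation in Data Marketplaces with Endogenous Privacy Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the data marketplace of Sen, Wang and Ziani, a user's privacy cost grows with the number of buyers who obtain her record, and buyers sample records uniformly at random. This market can have an equilibrium in which almost nobody joins alongside one in which everybody does. We ask how much participation the platform can guarantee, in \emph{every} equilibrium, if its only instrument is the choice of whose records fill each order. It must fill all orders, makes no payments, and does not observe privacy valuations.

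For a constant participation benefit, we characterize the optimal guarantee exactly, both for public rules and for rules that use a secret random state. The answers are explicit when valuations are regular. No public rule, however discriminatory, improves on the worst equilibrium of uniform sampling. A queue with secret positions secures every stable equilibrium of uniform sampling below a closed-form ceiling, and no rule can pass that ceiling. With two buyers, the public guarantee can be arbitrarily close to zero while a secret queue makes full participation the unique equilibrium. With $K$ buyers and regular valuations, secrecy is worth at most a factor $H_K=1+\frac12+\dots+\frac1K$ in the users' benefit, and this factor is tight.
\end{abstract}

\section{Introduction}

Online platforms resell user data to buyers who have limited budgets. This gives users safety in numbers. On a small platform, every buyer can afford every record. On a large one, the same orders are spread over many people, and each record is rarely sold. A platform may therefore stay small only because being small makes it a bad place for one's data.

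Sen, Wang and Ziani~\cite{swz} introduced a model with this feedback, and showed that it can have several participation equilibria at one price. Their analysis assumes that each buyer's records are drawn uniformly at random from the participants \cite[Assumption~3.1]{swz}. But their buyers care only about how many records they receive, so the platform is free to choose which ones. We ask: \emph{can the platform remove the bad equilibria merely by choosing whose data gets sold?}

The natural approach is to divide and conquer: protect a first group so that it joins, and let its presence attract the next. The difficulty is that the total number of sales is fixed by the orders and the number of participants. Every sale that one user is spared falls on another. We show that under a standard regularity condition this defeats all public forms of discrimination. It does not defeat a queue in which users are unsure of their place.

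\textbf{Summary of contributions:}
\begin{itemize}
\item In Sections~\ref{sec:model} and~\ref{sec:conditions}, we let the platform of~\cite{swz} send users notices and allocate records by any continuous rule. We describe the privacy costs that such rules can produce.
\item In Section~\ref{sec:public}, we find the best guarantee of a public scheme.
\item In Section~\ref{sec:secret}, we find the best guarantee of an arbitrary scheme. Coordination failure has a single cause that cannot be designed away: some $j$ buyers can each afford all the users who tolerate $j$ buyers.
\item In Section~\ref{sec:regular}, we identify both guarantees with specific equilibria of~\cite{swz} when valuations are regular, and prove the tight factor $H_K$. Section~\ref{sec:example} gives an example and discusses the assumptions.
\end{itemize}

\textbf{Related work:} The closest model is~\cite{swz}, which characterizes equilibria for one allocation rule. Other work on privacy in data markets designs payments~\cite{gah} or studies the choice of noise levels~\cite{fjmm,bdszz}. We know of no earlier work that treats the assignment of records to fixed orders as a means of equilibrium selection.

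Our problem can be read as sharing a concave cost that is paid in privacy. Uniform sampling is then equal sharing~\cite{ms}, and a queue is an incremental method~\cite{moulin}. Priority rules also appear in protocol design~\cite{crv} and budgeted contracts~\cite{ghc}. Recent work on compensation design~\cite{comp} bounds the price of anarchy of budget-feasible payments when participation costs are private. We instead compute the optimal worst-equilibrium value of each instance, and we also design the users' information.

In contracting with externalities, public discrimination is the standard tool against bad equilibria~\cite{segal,winter}, also with a limited budget~\cite{hkw} or private values~\cite{hlr2}. For regular valuations we prove that it is useless here. Halac, Lipnowski and Rappoport~\cite{hlr} showed that keeping agents uncertain about their rank lowers the bonuses needed for unique implementation. The closest technique is that of Morris, Oyama and Takahashi~\cite{mot}, who characterize the outcomes that information can induce as the smallest equilibrium of a binary-action supermodular game; in~\cite{mot2} they add bonuses. We borrow their device of telling each agent the sum of her rank and a diffuse random number. Their characterization takes supermodular payoffs as given. It also assumes a state in which the desired action is dominant, which starts a contagion as in~\cite{rubinstein}. Our platform may choose rules that are not supermodular, and it has neither such a state nor money to create one. Our upper bounds cover all these rules, and our construction determines exactly how far a contagion can go using only the exposure that users take from one another.

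\section{Model}\label{sec:model}

We use the constant benefit model of~\cite{swz} at a fixed price $P$, and change only how records are allocated. The population is non-atomic with mass $N$. All masses below are fractions of $N$.

\textbf{Users:} Each user privately knows her privacy valuation $v\in[0,1]$, which has c.d.f.\ $F$. Her \emph{exposure} $x$ is the expected number of buyers who obtain her record if she joins. Joining gives utility $Q-vx$, where $Q>0$, and staying out gives $0$. Indifferent users join. Among users who expect exposure $x$, the fraction that joins is thus
\[
g(x)=F(Q/x),\qquad g(0)=1 .
\]

\begin{aspt}
$F$ is continuous and positive on $(0,\infty)$. An atom at $0$ is allowed.
\end{aspt}
\noindent Hence $g$ is continuous, positive and non-increasing.

\textbf{Buyer behavior:} There are $K$ buyers, with budgets $0<B_1\le\dots\le B_K$. Let $b_k=B_k/(PN)$. At participation rate $\alpha$, buyer $k$ must receive the records of a mass $\min(\alpha,b_k)$ of distinct participants. We write
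\[
s(\alpha)=\#\{k: b_k\ge\alpha\},\qquad S(\alpha)=\sum_{k=1}^K\min(\alpha,b_k)=\int_0^\alpha s(a)\,da .
\]
Here $S$ is the total volume sold, and $s$ counts the buyers who take everything. The step function $s$ is non-increasing and left-continuous. The platform's revenue and every buyer's dataset are non-decreasing in $\alpha$, so we take participation as the objective.

\textbf{Platform:} Suppose that the participants form finitely many groups, with masses $z_t>0$ and total mass $\alpha$. An \emph{allocation} gives buyer $k$ a random fraction $a_{k,t}\in[0,1]$ of group $t$, where $\sum_t z_ta_{k,t}=\min(\alpha,b_k)$. We call the resulting exposures $x_t=\sum_k a_{k,t}$ \emph{feasible for $z$}.

\begin{defn}[Schemes]
A scheme consists of a finite set $\Omega$ of states with probabilities $\pi_\omega>0$, a finite set $T$ of notices, and, for each state $\omega$:
\begin{itemize}
\item a distribution $\mu_\omega$ on $T$, every notice being used in some state;
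\item a continuous rule $X_\omega$ that maps participating masses $z_t\in(0,\mu_\omega(t)]$, for $t$ in the support of $\mu_\omega$, to exposures $X_{\omega,t}(z)$ that are feasible for $z$.
\end{itemize}
The scheme is \emph{public} if it has one state. \emph{Uniform sampling} is the scheme with one state and one notice.
\end{defn}

A public scheme may split users into any number of tiers, and may let each tier's treatment depend on the turnout of all tiers. Drawing a state and announcing it is a lottery over public schemes. Continuity ensures that an equilibrium exists, so that guarantees are never vacuous.

\textbf{Summary of Interactions:}
\begin{enumerate}
\item The platform commits to a scheme, which is common knowledge.
\item It draws $\omega$ in secret. It sends notice $t$ to a fraction $\mu_\omega(t)$ of the users, chosen at random and independently of their valuations.
\item Each user sees her own notice and decides whether to join.
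\item The platform fills all orders according to $X_\omega$.
\end{enumerate}

\section{Equilibrium Conditions and Feasible Exposures}\label{sec:conditions}

\subsection{Equilibrium Conditions}

A \emph{profile} $p\in(0,1]^T$ lists the rate at which the holders of each notice join. It determines the participation in each state and the exposure expected by each notice:
\[
\alpha_\omega(p)=\sum_t\mu_\omega(t)p_t,\qquad
x_t(p)=\frac{\sum_\omega\pi_\omega\mu_\omega(t)\,X_{\omega,t}\big((\mu_\omega(t')p_{t'})_{t'}\big)}{\sum_\omega\pi_\omega\mu_\omega(t)} .
\]

\begin{defn}
A profile is an \emph{equilibrium} if $p_t=g(x_t(p))$ for all $t$. It is \emph{slack} if $p_t<g(x_t(p))$ for all $t$. The \emph{guarantee} of a scheme is the minimum of $\alpha_\omega(p)$ over all equilibria $p$ and all states $\omega$. We write $\Vp$ for the supremum of the guarantee over public schemes, and $\Vs$ for the supremum over all schemes.
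\end{defn}

By Brouwer's theorem and continuity, the equilibria form a non-empty compact subset of $[g(K),1]^T$. A guarantee must hold in every state, however unlikely. Under uniform sampling, the equilibrium condition is that of \cite[Claim~3.1]{swz}:
\begin{equation}\label{eq:swz}
\alpha=\varphi(\alpha),\qquad\text{where }\varphi(\alpha)=g\big(S(\alpha)/\alpha\big).
\end{equation}

\subsection{Queues and Sustainable Rates}

A \emph{queue} lines up the participants on $[0,\alpha]$, group after group and in random order within each group. Every buyer is served from the front. The record at position $a$ is then sold $s(a)$ times. A group of mass $z$ with a mass $M$ of participants ahead of it has exposure
\begin{equation}\label{eq:queue}
\frac1z\int_M^{M+z}s(a)\,da\ \le\ s(M).
\end{equation}

\begin{claim}\label{clm:feasible}
Let $z$ have total mass $\alpha$. Feasible exposures satisfy $\sum_tz_tx_t=S(\alpha)$ and $s(\alpha)\le x_t\le K$. They are exactly the convex combinations of the exposures given by queues.
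\end{claim}

\begin{proof}
The identity counts all sales, and the lower bound holds because $s(\alpha)$ buyers take every record. Mixtures of queues are clearly feasible.

For the converse, let $f(U)=S(\sum_{t\in U}z_t)$, which is submodular because $S$ is concave. Feasible exposures satisfy $\sum_{t\in U}z_tx_t\le f(U)$ for every set $U$ of groups, with equality for the full set. That is, $(z_tx_t)_t$ lies in the base polytope of $f$. By Edmonds' theorem~\cite{edmonds}, the vertices of this polytope are the vectors $\big(f(U_t\cup\{t\})-f(U_t)\big)_t$, where $U_t$ is the set of predecessors of $t$ in some order. These vertices correspond to the queues.
\end{proof}

To obtain a mass $z_t$ of participants at exposure $x_t$, the platform must approach a mass $z_t/g(x_t)$ of users. This suggests the next definition.

\begin{defn}[Sustainable Rates]
A rate $\alpha\in(0,1]$ is \emph{sustainable} if there are masses $z$ with total $\alpha$, and exposures $x$ feasible for $z$, such that $\sum_tz_t/g(x_t)<1$. We write $\A$ for the set of sustainable rates.
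\end{defn}

\begin{claim}\label{clm:sust}
A rate is sustainable if and only if it is the participation rate of a slack profile of a public scheme. The set $\A$ is open, excludes $1$, and contains every $\alpha>0$ with $\alpha<\varphi(\alpha)$. In particular, it contains $(0,g(K))$.
\end{claim}

\begin{proof}
A slack public profile has $\sum_t\mu(t)p_t/g(x_t(p))<1$. Conversely, let $\kappa=\sum_tz_t/g(x_t)<1$. Take $\mu(t)=z_t/(\kappa g(x_t))$, and use as the rule a fixed mixture of queues that gives $x$ at $z$. The profile $p_t=\kappa g(x_t)$ produces the masses $z$ and is slack.

If we rescale $z$ and keep this mixture, then $\kappa$ changes continuously, so $\A$ is open. It excludes $1$ because $g\le1$. Using a single group shows that $\alpha<\varphi(\alpha)$ implies $\alpha\in\A$. Finally, $\varphi\ge g(K)$.
\end{proof}

\section{Characterization of Optimal Guarantees}\label{sec:char}

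\subsection{Preliminaries}

Two thresholds govern our results. The first is the smallest rate that is not sustainable,
\[
\alo=\min\big((0,1]\setminus\A\big).
\]
The second comes from $K$ comparisons.

\begin{defn}[Ceiling]
An index $j\in\{1,\dots,K\}$ is a \emph{trap} if $F(Q/j)\le b_{K-j+1}$. Let $j^*$ be the largest trap, with $j^*=0$ if there is none. The \emph{ceiling} is $\ahi=g(j^*)$.
\end{defn}

Thus $j$ is a trap when the $j$ richest buyers can each afford all the users who tolerate exposure $j$. Without a trap, the ceiling is $1$. In all cases,
\begin{equation}\label{eq:trap}
s(\alpha)\ge j^*\qquad\text{for all }\alpha\le\ahi .
\end{equation}

\subsection{Guarantees in the Public Case}\label{sec:public}

\begin{theorem}[Public Schemes]\label{thm:public}
$\Vp=\alo$.
\end{theorem}

A public scheme cannot jump over even one unsustainable rate, however attractive the rates beyond it are. Up to that rate, the platform can use quotas. It sends the participants of over-represented tiers to the front of the queue, so that the most under-represented tier always wants to grow. The proof is in Appendix~\ref{app:public}.

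\subsection{Guarantees in the Secret Case}\label{sec:secret}

Simple rules suffice when the state is secret. In a \emph{queue scheme}, each state cuts the population at random into finitely many ordered \emph{slices} and gives each slice a notice. Several slices may share a notice. Participants are queued slice by slice. A user learns her notice, but not her slice.

\begin{theorem}[Secret Schemes]\label{thm:secret}
\leavevmode
\begin{enumerate}
\item \textbf{Ceiling.} Every scheme has an equilibrium with $p_t\le\ahi$ for all $t$.
\item \textbf{Optimal Guarantee.} We have
\begin{equation}\label{eq:value}
\Vs=\sup\Big\{\min_\omega\alpha_\omega(p)\ :\ p\text{ is a slack profile of some scheme},\ \max_tp_t<\ahi\Big\}.
\end{equation}
Each value in this set is guaranteed by a queue scheme. The set includes every sustainable rate below $\ahi$.
\item \textbf{Full Participation.} If $\ahi=1$ and $S(1)<Q$, then full participation is the unique equilibrium of some queue scheme. Conversely, suppose that $F(v)<1$ for $v<1$. If full participation is the unique equilibrium of any scheme, then $\ahi=1$ and $S(1)\le Q$.
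\end{enumerate}
\end{theorem}

The right side of~\eqref{eq:value} involves no equilibrium selection. It only asks that users be willing to join at the rates $p$ when they expect these rates. Below the ceiling, the platform can turn any such outcome into a guarantee.

The construction, given in Appendix~\ref{app:secret}, has three parts. First, each user is told her rank in the queue plus a secret random offset. This tells her almost nothing about her position, but everyone ahead of her holds a smaller number. Since only those users affect her exposure, participation spreads from smaller numbers to larger ones.

Second, the process has to start somewhere. Users who tolerate all $K$ buyers always join. If $K$ is not a trap, they can fill the smallest order by themselves. A small group placed behind them can then be given a notice that credibly promises an exposure of about $K-1$. In a much rarer state, nearly everyone gets this notice. If $K-1$ is not a trap, enough of them join to fill a second order, which makes a promise of $K-2$ credible. This ladder ends exactly at $j^*$.

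Third, the states of the ladder would themselves have low participation. We repair them by issuing the ladder's first notice mostly at the back of the queues that the contagion has filled. A second pass along the ladder then raises participation in its states too.

\subsection{Closed Forms under Regular Valuations}\label{sec:regular}

We call $F$ \emph{regular} if $u\mapsto1/F(1/u)$ is convex on $(0,\infty)$, that is, if $1/g$ is convex. For smooth distributions, this is Myerson's condition~\cite{myerson} for $Q/v$, the largest exposure that a user tolerates. It holds for $F(v)=v^a$ with $a\ge1$.

We call a solution of~\eqref{eq:swz} \emph{approachable} if it is a limit from below of rates $\beta$ with $\beta<\varphi(\beta)$. The smallest solution is approachable, and so is every solution that is locally attracting under iteration of $\varphi$. The next two theorems are proved in Appendix~\ref{app:regular}.

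\begin{theorem}[Regular Valuations]\label{thm:regular}
Let $F$ be regular. Then:
\begin{itemize}
\item $\Vp$ is the smallest equilibrium of uniform sampling. Hence uniform sampling is an optimal public scheme.
\item $\Vs=\sup\{\alpha\in(0,\ahi):\alpha<\varphi(\alpha)\}$. This is the largest approachable equilibrium of uniform sampling that is at most $\ahi$.
\end{itemize}
\end{theorem}

A platform could also escape a bad equilibrium by improving its service. The next theorem measures secrecy in these units. We write $\Vp(Q)$ and $\Vs(Q)$ to show the dependence on the benefit.

\begin{theorem}[The Value of Secrecy]\label{thm:harmonic}
For every regular $F$ and all budgets,
\[
\Vp(H_KQ)\ge\Vs(Q).
\]
The factor $H_K$ is optimal for every $K$. For any $0<c<H_K$ and $\varepsilon>0$, there is a market with $K$ buyers and regular $F$ in which a queue scheme guarantees full participation at benefit $Q$, while $\Vp(cQ)\le\varepsilon$.
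\end{theorem}

\textbf{Comparison with the setting of uniform valuations:} The closed forms in~\cite{swz} assume $F(v)=v$. This distribution is regular, and for $\alpha<1$ the condition $\alpha<\varphi(\alpha)$ reads $S(\alpha)<Q$. The rates that satisfy it form an interval starting at $0$, so $\Vs=\Vp$. In that case uniform sampling is optimal among all schemes. This conclusion is fragile. The proof of Theorem~\ref{thm:harmonic} shows that for $F(v)=v^a$ with any $a>1$, two buyers suffice to make $\Vs-\Vp$ arbitrarily close to $1$.

\section{Examples and Scope}\label{sec:example}

\subsection{A Market with Two Buyers}

Let $F(v)=v^2$, $Q=1/10$, $B_1=N/400$ and $B_2=N/100$. Consider prices $P>1/8$. Then $S(1)=1/(80P)<Q$, so full participation is an equilibrium of uniform sampling.

Both indices are traps when $P\le1$, and neither is when $P>1$. A rate $\alpha<1$ satisfies $\alpha<\varphi(\alpha)$ exactly when $S(\alpha)/\sqrt\alpha<1/10$. This ratio increases up to $\alpha=b_2$, where it equals $1/(8\sqrt P)$, and then decreases. Theorems~\ref{thm:secret} and~\ref{thm:regular} give the following values.

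\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Price & $\Vp$ & $\Vs$ & Best equilibrium\\ \hline
$1/8<P\le1$ & $0.25\%$ & $0.25\%$ & $100\%$\\
$1<P\le25/16$ & $\big(1+\sqrt{1-1/P}\big)^2/400\ \le\ 0.64\%$ & $100\%$ & $100\%$\\
$P>25/16$ & $100\%$ & $100\%$ & $100\%$
\end{tabular}
\end{center}

\subsection{Beyond Regular Valuations}

Public discrimination can help when $F$ is not regular. The personalized privacy distribution of \cite[Section~5.1]{swz} has $F(v)=F(0)+cv$ on $[0,v_M]$, with $F(0),c>0$. If $Q\le v_M$, then $1/g(x)=x/(F(0)x+cQ)$ is strictly concave on $[1,K]$. Let $\alpha_0$ be the smallest solution of~\eqref{eq:swz}, and suppose that $0<s(\alpha_0)<K$. Use a queue whose groups are the level sets of $s$. By Jensen's inequality,
\[
\sum_t\frac{z_t}{g(x_t)}=\int_0^{\alpha_0}\frac{da}{g(s(a))}<\frac{\alpha_0}{\varphi(\alpha_0)}=1 .
\]
Hence $(0,\alpha_0]\subset\A$, and Theorem~\ref{thm:public} gives $\Vp>\alpha_0$.

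\subsection{Beyond Constant Benefits}

Theorem~\ref{thm:public} and the first part of Theorem~\ref{thm:regular} hold for every continuous positive benefit function $Q(\alpha)$. Their proofs only compare outcomes with the same participation rate. It is therefore enough to read $g(x)$ as $F(Q(\alpha)/x)$ at rate $\alpha$, and $g(K)$ as $\min_\alpha F(Q(\alpha)/K)$.

Our results on secret schemes are for constant benefits only. A queue makes a user's exposure independent of the users behind her, but it does not do the same for her benefit. We leave the value of $\Vs$ for increasing benefit functions open.

\appendix

\section{Proofs for the public case}\label{app:public}

\subsection{Part 1: No Public Scheme Guarantees More Than $\alo$}

The argument is a form of the Leray--Schauder alternative. Fix a public scheme, and define
\[
\lambda(p)=\min\Big\{1,\ \frac{\alo}{\sum_t\mu(t)g(x_t(p))}\Big\},\qquad\Phi_t(p)=\lambda(p)\,g(x_t(p)).
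\]
Since $\alo\le\lambda(p)\le1$, the continuous map $\Phi$ sends $[\alo\, g(K),1]^T$ into itself. Let $p$ be a fixed point. Its participation rate is at most $\alo$. If $\lambda(p)<1$, then $p$ is slack and its participation rate is exactly $\alo$. Claim~\ref{clm:sust} would then give $\alo\in\A$, which is false. So $\lambda(p)=1$, and $p$ is an equilibrium.

\subsection{Part 2: Every Rate Below $\alo$ Can Be Guaranteed}

Fix $\alpha<\alo$. Every scheme guarantees $g(K)$, so assume that $\alpha>g(K)$. Let $I=[g(K),\alpha]\subset\A$. We build a public scheme with no equilibrium whose participation rate $m$ lies in $I$.

\paragraph{Step 1: A continuous family of plans.} A \emph{plan} is a finite set of classes $c$, with weights $w_c\ge0$ and probability measures $\nu_c$ on $[0,1]$ that have densities, such that $\sum_cw_c\nu_c$ is Lebesgue measure. We think of $\nu_c$ as the law of the relative queue position of class $c$. For $0\le M<m$, let
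\[
y_c(M,m)=\int_0^1s\big(M+(m-M)u\big)\,d\nu_c(u).
\]
This is the exposure of class $c$ when the plan is laid out on the positions $[M,m]$. It is continuous by dominated convergence. Since $M+(m-M)u\ge mu$,
\begin{equation}\label{eq:shift}
y_c(M,m)\le y_c(0,m).
\end{equation}
The \emph{cost} of the plan at $m$ is $\sum_cmw_c/g(y_c(0,m))$, a continuous function of $m$.

By Claim~\ref{clm:feasible}, each $m\in I$ has a plan of cost less than $1$, given by a mixture of queues. By compactness, finitely many plans suffice for all of $I$. At each $m\in I$, mix these plans with weights proportional to $\max\{0,1-\text{cost}\}$, keeping their classes distinct. We obtain one finite set $C$ of classes, fixed measures $\nu_c$, and continuous weights $w_c(m)$ that form a plan of cost less than $1$ at every $m\in I$. Hence there is a $\delta>0$ such that
\[
n_c(m)=\frac{m\,w_c(m)}{g(y_c(0,m))}\qquad\text{satisfies}\qquad\sum_{c\in C}n_c(m)\le1-\delta\quad\text{on }I.
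\]

\paragraph{Step 2: Quotas.} Take an integer $L\ge3|C|/\delta$, and use notices $t=1,\dots,L$, each of mass $1/L$. Starting from $0$, lay out consecutive disjoint open intervals $J_c(m)\subset(0,1)$ of lengths $n_c(m)+\delta/|C|$, in a fixed order. Let
\[
\chi_{t,c}(m)=\min\big\{1,\ L\cdot\operatorname{dist}\big(t/L,\ \mathbb{R}\setminus J_c(m)\big)\big\}.
\]
These functions are continuous. For given $t$ and $m$, at most one of them is positive. More than $L|J_c(m)|-3$ notices have $\chi_{t,c}(m)=1$, so $\sum_t\chi_{t,c}(m)>Ln_c(m)$. Therefore, on $I$,
\begin{equation}\label{eq:quota}
q_{t,c}(m):=m\,w_c(m)\frac{\chi_{t,c}(m)}{\sum_{t'}\chi_{t',c}(m)}\ <\ \frac{g(y_c(0,m))}{L}.
\end{equation}
For $m\notin I$, let $q_{t,c}(m)=(m/\hat m)\,q_{t,c}(\hat m)$, where $\hat m$ is the nearest point of $I$. Write $q_t=\sum_cq_{t,c}$. For all $m$, the measure $\sum_{t,c}q_{t,c}(m)\nu_c$ is $m$ times Lebesgue measure. In particular, $\sum_tq_t(m)=m$.

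\paragraph{Step 3: The rule.} Given masses $z$ with total $m$, let
\[
r=\Big(\max_t\frac{q_t(m)}{z_t}\Big)^{-1}\in(0,1],\qquad M=(1-r)m.
\]
From group $t$, place a mass $z_t-rq_t(m)\ge0$ uniformly on $[0,M]$. For each $c$, place a mass $rq_{t,c}(m)$ at the positions $M+(m-M)u$, with $u\sim\nu_c$. The participants then fill $[0,m]$ with density one, so serving each buyer from the front is a valid allocation. Its exposures are given by
\[
z_tX_t(z)=\big(z_t-rq_t(m)\big)\int_0^1s(Mu)\,du+r\sum_cq_{t,c}(m)\,y_c(M,m),
\]
and they are continuous in $z$.

Suppose that an equilibrium $p$ has participation rate $m\in I$, and let $z=p/L$. Choose $t$ attaining the maximum in the definition of $r$. Then $z_t=rq_t(m)=rq_{t,c}(m)$ for a single class $c$. So $x_t(p)=y_c(M,m)$, and \eqref{eq:quota} and~\eqref{eq:shift} give
\[
p_t=Lz_t\le Lq_{t,c}(m)<g(y_c(0,m))\le g(x_t(p)).
\]
This contradicts the equilibrium condition. The scheme therefore guarantees $\alpha$, which completes the proof of Theorem~\ref{thm:public}. \qed

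\section{Proofs for the secret case}\label{app:secret}

We first prove a slightly stronger form of the positive result, and then derive Theorem~\ref{thm:secret}.

\subsection{Part 1: Turning a Profile into a Guarantee}

\begin{theorem}\label{thm:strong}
Let $p$ be a profile of any scheme. Suppose that, for some $\delta>0$,
\begin{equation}\label{eq:margin}
p_t\le g\big(\max\{x_t(p),j^*\}+\delta\big)\qquad\text{for all }t.
\end{equation}
Then some queue scheme has guarantee at least $\alpha:=\min_\omega\alpha_\omega(p)$.
\end{theorem}

\begin{proof}
Steps 1 and 2 build the scheme. Steps 3 to 5 bound its equilibria from below.

\paragraph{Step 1: Preparation.} By Claim~\ref{clm:feasible}, the exposures that $p$ produces in each state are a mixture of queue exposures. Split each state into one copy for each queue in the mixture, with the corresponding probabilities. This changes neither $x_t(p)$ nor $\alpha$. So we may assume that each state $\omega$ queues its notices in a fixed order. For $\mu_\omega(t)>0$, let $z_{\omega,t}=\mu_\omega(t)p_t$. Let $M_{\omega,t}$ be the mass of participants ahead of group $t$ under $p$, and let $x_{\omega,t}$ be the exposure of this group.

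No $j>j^*$ is a trap. By decreasing $\delta$, which preserves~\eqref{eq:margin}, we may thus assume that $g(j+\delta)>b_{K-j+1}$ for $j^*<j\le K$. It follows that
\begin{equation}\label{eq:last}
g(s(\alpha)+\delta)\ge\alpha .
\end{equation}
Indeed, \eqref{eq:margin} gives $\alpha\le g(j^*+\delta)\le\ahi$, so $j:=s(\alpha)\ge j^*$ by~\eqref{eq:trap}. If $j=j^*$, we are done. If $j>j^*$, then $g(j+\delta)>b_{K-j+1}\ge\alpha$.

Choose a small $\eta\in(0,1)$ and a large integer $L$ such that
\begin{align}
(1-\eta)\,g(j+\delta)&>b_{K-j+1}&&\text{for }j^*<j\le K,\label{eq:a}\\
s((1-\eta)\alpha)&=s(\alpha),\label{eq:b}\\
\frac1L\sum_{i=0}^{L-1}s\Big((1-\eta)\big(M_{\omega,t}+\tfrac iLz_{\omega,t}\big)\Big)&\le x_{\omega,t}+\delta&&\text{whenever }\mu_\omega(t)>0.\label{eq:c}
\end{align}
Condition~\eqref{eq:b} can be met because $s$ is left-continuous. For~\eqref{eq:c}, recall that $s$ is monotone with values in $[0,K]$. The left side is therefore at most $K/L$ plus the average of $s((1-\eta)a)$ over $a\in[M_{\omega,t},M_{\omega,t}+z_{\omega,t}]$. This average tends to $x_{\omega,t}$ as $\eta\to0$.

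Finally, set
\[
D=L|T|,\qquad\gamma=\eta\delta/K,\qquad W_j=\gamma^{K+1-j}\quad(j^*\le j\le K+1),
\]
and choose an integer $\Theta>2D$ with $2D/\Theta\le W_{j^*}$.

\paragraph{Step 2: The scheme.} We use \emph{counter notices} $(t,c)$, for $t\in T$ and integers $D<c\le\Theta$, and \emph{seed notices} $\seed{j}$, for $j^*\le j\le K$. The states below have probabilities proportional to their weights.

\begin{itemize}
\item \emph{Main states.} For $\omega\in\Omega$ and $\theta\in\{1,\dots,\Theta\}$, state $(\omega,\theta)$ has weight $\pi_\omega/\Theta$. Keep the order of $\omega$, and replace each group $t$ by $L$ consecutive slices $i=0,\dots,L-1$, each of mass $(1-\eta)\mu_\omega(t)/L$. Let $\rho(\omega,t,i)\in\{1,\dots,D\}$ be the rank of a slice, counted from the front. Its \emph{counter} is $c=\theta+\rho(\omega,t,i)$. The slice gets notice $(t,c)$ if $D<c\le\Theta$, and notice $\seed{j^*}$ otherwise. Behind all these slices is a \emph{back slice} of mass $\eta$, with notice $\seed{K}$.
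\item \emph{Ladder states.} For $j^*<j\le K$, state $[j]$ has weight $W_j$. It has a front slice of mass $1-\eta$ with notice $\seed{j}$, and a \emph{back slice} of mass $\eta$ with notice $\seed{j-1}$.
\end{itemize}

The exposure of a notice is the average exposure of the slices that carry it, where each slice is weighted by its mass times the weight of its state.

The main states have total weight $1=W_{K+1}$. So, for every $j$, the back slices that carry $\seed{j}$ have total weight $\eta W_{j+1}$. The other slices that carry $\seed{j}$ have total weight at most $W_j$. For $j>j^*$, the only such slice is the front of $[j]$. For $j=j^*$, they lie in main states with $\theta<D$ or $\theta>\Theta-D$, and these states have total weight at most $2D/\Theta$. Since $W_j/(\eta W_{j+1})=\delta/K$ and exposures are at most $K$, every profile satisfies
\begin{equation}\label{eq:back}
\text{exposure of }\seed{j}\ \le\ \delta+\text{largest exposure of a back slice carrying }\seed{j}.
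\end{equation}

Let $p'$ be any equilibrium of this scheme.

\paragraph{Step 3: The ladder.} We show that $p'_{\seed{j}}\ge g(j+\delta)$, by downward induction on $j$. This holds for $j=K$ because exposures are at most $K$. Suppose that it holds for some $j>j^*$. By~\eqref{eq:a}, the front slice of $[j]$ contains a mass of participants greater than $b_{K-j+1}$. By~\eqref{eq:queue}, the back slice has exposure at most $j-1$. It is the only back slice that carries $\seed{j-1}$, so~\eqref{eq:back} completes the induction. With~\eqref{eq:margin}, we obtain
\begin{equation}\label{eq:seed}
p'_{\seed{j^*}}\ge g(j^*+\delta)\ge p_t\qquad\text{for all }t\in T.
\end{equation}

\paragraph{Step 4: The counters.} We show that $p'_{(t,c)}\ge p_t$ for all $t$, by strong induction on $c$. For each $\omega$ with $\mu_\omega(t)>0$ and each $i$, exactly one offset gives slice $i$ of group $t$ the counter $c$. This offset is $\theta=c-\rho(\omega,t,i)$, which lies in $\{1,\dots,\Theta\}$ because $D<c\le\Theta$. The slice has weight $(1-\eta)\pi_\omega\mu_\omega(t)/(L\Theta)$. A holder of $(t,c)$ therefore has the same belief about $\omega$ as a holder of $t$ in the original scheme, and given $\omega$ she regards $i$ as uniform.

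Every slice ahead of hers carries either a counter notice with a smaller counter or $\seed{j^*}$. By the induction hypothesis and~\eqref{eq:seed}, it joins at least at the rate that $p$ assigns to its group. The mass of participants ahead of her slice is thus at least $(1-\eta)(M_{\omega,t}+iz_{\omega,t}/L)$. By~\eqref{eq:queue} and~\eqref{eq:c}, her exposure is at most $x_t(p)+\delta$. Now~\eqref{eq:margin} gives $p'_{(t,c)}\ge p_t$.

\paragraph{Step 5: The ladder again.} By Steps 3 and 4, every main state has a mass of at least $(1-\eta)\alpha$ participants ahead of its back slice. By~\eqref{eq:queue} and~\eqref{eq:b}, each of these back slices has exposure at most $s(\alpha)$. Then \eqref{eq:back} and~\eqref{eq:last} give $p'_{\seed{K}}\ge\alpha$.

If $p'_{\seed{j}}\ge\alpha$ and $j>j^*$, then state $[j]$ also has a mass of at least $(1-\eta)\alpha$ participants ahead of its back slice. The same argument gives $p'_{\seed{j-1}}\ge\alpha$. So all seed notices join at rate at least $\alpha$. Every state, main or ladder, therefore has participation at least $(1-\eta)\alpha+\eta\alpha=\alpha$.
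\end{proof}

\subsection{Part 2: Proof of Theorem~\ref{thm:secret}}

Let $V^*$ denote the right side of~\eqref{eq:value}.

\paragraph{Necessary conditions.} Fix any scheme and $\lambda\in(1/2,1)$. If $p_t\le\ahi$ for all $t$, then $\alpha_\omega(p)\le\ahi$ in every state. By~\eqref{eq:trap} and Claim~\ref{clm:feasible}, all exposures are then at least $j^*$, so $g(x_t(p))\le\ahi$. The continuous map $p\mapsto(\lambda g(x_t(p)))_t$ thus sends $[\lambda g(K),\ahi]^T$ into itself.

Let $p^\lambda$ be a fixed point. It is slack, and its entries are at most $\lambda\ahi<\ahi$. Hence $\min_\omega\alpha_\omega(p^\lambda)\le V^*$. As $\lambda\uparrow1$, a subsequence of $p^\lambda$ converges in $[g(K)/2,\ahi]^T$. The limit $p$ is an equilibrium, with $\max_tp_t\le\ahi$ and $\min_\omega\alpha_\omega(p)\le V^*$. This proves part~1 and the inequality $\Vs\le V^*$.

\paragraph{Sufficient conditions.} A slack profile with $\max_tp_t<\ahi$ has $p_t<g(\max\{x_t(p),j^*\})$ for all $t$. By continuity of $g$, it satisfies~\eqref{eq:margin} for some $\delta>0$. Theorem~\ref{thm:strong} gives the required queue scheme, so $\Vs\ge V^*$.

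If $\alpha<\ahi$ is sustainable, Claim~\ref{clm:sust} gives a slack public profile with participation $\alpha$. Its exposures are at least $s(\alpha)\ge j^*$, so its entries are below $\ahi$. This proves part~2.

\paragraph{Full participation.} Suppose that $\ahi=1$ and $S(1)<Q$. By~\eqref{eq:trap}, we have $j^*\le s(1)\le S(1)$. Since $g(Q)=1$, the profile $p=1$ of uniform sampling satisfies~\eqref{eq:margin} with $\delta=Q-S(1)$. Theorem~\ref{thm:strong} gives a queue scheme with guarantee $1$.

Conversely, suppose that full participation is the unique equilibrium of a scheme. Part~1 gives $\ahi=1$. The average exposure in this equilibrium is $S(1)$, so some notice has exposure at least $S(1)$. All its holders join, so $F(Q/S(1))=1$. If $F(v)<1$ for $v<1$, this forces $S(1)\le Q$. \qed

\section{Proofs for regular valuations}\label{app:regular}

Let $F$ be regular, so that $h=1/g$ is convex and non-decreasing on $[0,\infty)$. Define
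\[
\Gamma=\{(a,e):\ a>0,\ e\ge0,\ a\,h(e/a)<1\}.
\]
The perspective $a\,h(e/a)$ of a convex function is jointly convex, so $\Gamma$ is convex. It is also closed under lowering $e$ within $[0,\infty)$. Moreover, $(\alpha,S(\alpha))\in\Gamma$ if and only if $\alpha<\varphi(\alpha)$.

\begin{lemma}\label{lem:jensen}
If $p$ is a slack profile of any scheme, then $\alpha_\omega(p)<\varphi(\alpha_\omega(p))$ for some state $\omega$.
\end{lemma}

\begin{proof}
Slackness says that $(p_t,p_tx_t(p))\in\Gamma$ for all $t$. Let $e_\omega=\sum_t\mu_\omega(t)p_tx_t(p)$. By convexity, $(\alpha_\omega(p),e_\omega)\in\Gamma$ for every $\omega$. The definition of $x_t(p)$ and Claim~\ref{clm:feasible} give
\[
\sum_\omega\pi_\omega e_\omega=\sum_\omega\pi_\omega\sum_t\mu_\omega(t)p_tX_{\omega,t}=\sum_\omega\pi_\omega S(\alpha_\omega(p)).
\]
So some state has $S(\alpha_\omega(p))\le e_\omega$. For this state, $(\alpha_\omega(p),S(\alpha_\omega(p)))\in\Gamma$.
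\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}

Claim~\ref{clm:sust} and Lemma~\ref{lem:jensen} give $\A=\{\alpha\in(0,1]:\alpha<\varphi(\alpha)\}$. Since $\varphi$ is continuous, $\alo$ is the smallest solution of~\eqref{eq:swz}. The first statement now follows from Theorem~\ref{thm:public}.

Let $a=\sup(\A\cap(0,\ahi))$. Theorem~\ref{thm:secret} gives $\Vs\ge a$. By Lemma~\ref{lem:jensen}, every profile in~\eqref{eq:value} has a state whose participation lies in $\A\cap(0,\ahi)$. Hence $\Vs=a$.

Since $S(\ahi)/\ahi\ge s(\ahi)\ge j^*$, we have $\varphi(\ahi)\le\ahi$, so $\ahi\notin\A$. As $\A$ is open, $a\notin\A$, and $a$ is a limit from below of points of $\A$. Thus $\varphi(a)=a$ and $a$ is approachable. Any approachable equilibrium that is at most $\ahi$ is a limit of points of $\A\cap(0,\ahi)$, and so is at most $a$. \qed

\subsection{Proof of Theorem~\ref{thm:harmonic}}

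\paragraph{The factor $H_K$ is sufficient.} Here $g$, $\Gamma$, $\A$ and $\ahi$ refer to the benefit $Q$. Let $0<\alpha<\Vs(Q)$. By Theorem~\ref{thm:regular}, there is a $\beta\in\A$ with $\alpha<\beta<\ahi$.

Put $u_j=\min(\alpha,b_{K-j+1})$ for $j=1,\dots,K$. If $j$ is not a trap, then $u_j\le b_{K-j+1}<g(j)$. If $j$ is a trap, then $u_j\le\alpha<\ahi\le g(j)$. In both cases, $(u_j,ju_j)\in\Gamma$. Choose $\ell$ to maximize $\ell u_\ell$. Then
\[
S(\alpha)=\sum_{j=1}^Ku_j\le H_K\,\ell u_\ell .
\]
Let $e=S(\alpha)/H_K$. Since $e\le\ell u_\ell$ and $e\le S(\beta)$, both $(u_\ell,e)$ and $(\beta,e)$ lie in $\Gamma$. Since $u_\ell\le\alpha<\beta$, convexity gives $(\alpha,e)\in\Gamma$. This says that
\[
\alpha<F\Big(\frac{H_KQ\,\alpha}{S(\alpha)}\Big).
\]
So uniform sampling with benefit $H_KQ$ has no equilibrium below $\Vs(Q)$.

\paragraph{The factor $H_K$ is necessary.} Fix $0<c<H_K$ and $\varepsilon>0$. Take any $a>1$ for which $H:=\sum_{j=1}^Kj^{-a}>c$. Such an $a$ exists, and if $c=1$ then every $a>1$ qualifies. Let $F(v)=v^a$, which is regular, and let $\kappa=(c/H)^a<1$. Choose $Q\in(0,1)$ so small that $Q^a\le\varepsilon$ and $HQ^{a-1}<1$. Set
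\[
b_{K-j+1}=\kappa\,(Q/j)^a,\qquad j=1,\dots,K.
\]

At benefit $Q$ we have $g(j)=(Q/j)^a>b_{K-j+1}$, so there is no trap. Also $S(1)=\kappa HQ^a<Q$. By Theorem~\ref{thm:secret}, a queue scheme guarantees full participation.

At benefit $cQ$, consider $\alpha=b_K=\kappa Q^a$. Then $S(\alpha)/\alpha=H$ and $F(cQ/H)=\kappa Q^a=\alpha$. So $\alpha$ is an equilibrium of uniform sampling, and Theorem~\ref{thm:regular} gives $\Vp(cQ)\le\alpha\le\varepsilon$. \qed

\end{document}
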